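# Sparsity and the truncated ℓ²-norm: a short proof of the minimax theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The truncated ℓ²-norm measures the sparsity of a signal relative to the noise level. Dicker (2014) studied the sharp asymptotic minimax risk over truncated ℓ²-balls in the Gaussian location model, taking the lower bound from the minimax theorem for ℓ⁰-balls. We prove both results from first principles in about a page. The lower bound compares a random support with the same support minus one point, and uses one change of measure and one triangle inequality. The upper bound is a fact about the median of three numbers. We also give short proofs of Dicker's theorems on adaptive thresholding and Bayes risk. Two of the published statements need corrections in boundary regimes, which we supply along with counterexamples.

## 1 INTRODUCTION

A basic fact of high-dimensional estimation is that a vector with $k\ll n$ nonzero entries, observed in standard Gaussian noise, has minimax squared error asymptotic to $2k\log(n/k)$ (Donoho et al., 1992). Analogous formulas hold when sparsity is measured by an ℓᵖ-norm with $0<p<2$ (Donoho and Johnstone, 1994b). In these results the upper bound comes from thresholding, and most of the work lies in getting the right constant in the lower bound.

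Dicker (2014) extended this theory to the truncated ℓ²-norm, or ℓᵗ-norm,
$$\|\boldsymbol\theta\|_t=\Big\{\sum_{i=1}^n(\theta_i^2\wedge1)\Big\}^{1/2}.$$
His main theorem (Theorem 1 there) evaluates the minimax risk over small ℓᵗ-balls and shows that soft-thresholding attains it. Its lower bound is quoted from the ℓ⁰ theory, so a complete proof has to include that theory too.

This paper has three parts. (i) We give a self-contained proof of the minimax theorem. It uses no posterior distribution, concentration inequality or estimate of a Gaussian maximum. (ii) We deduce the adaptive thresholding theorem from the same two inequalities. (iii) We prove a stronger form of the Bayes risk bound in a few lines. Part (i) is our main purpose and does not depend on the other two.

### 1.1 Overview of the paper

Section 2 fixes notation and states an inequality for soft-thresholding. Section 3 presents the minimax theorem and compares our argument with earlier ones. Sections 4 and 5 treat adaptation and Bayes risk, and Section 6 concludes. Theorems are numbered as in Dicker (2014). All proofs are in the Supplementary Material after the references, where Section S1 contains the entire proof of Theorem 1.

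## 2 PRELIMINARIES

### 2.1 Notation and Definitions

We observe $\mathbf x=\boldsymbol\theta+\mathbf z$, where $\boldsymbol\theta\in\mathbb R^n$ and $\mathbf z\sim N(0,I_n)$. The risk of an estimator and its maximal risk over $\Theta\subseteq\mathbb R^n$ are
$$R(\hat{\boldsymbol\theta};\boldsymbol\theta)=\frac1nE_{\boldsymbol\theta}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2,\qquad R(\hat{\boldsymbol\theta};\Theta)=\sup_{\boldsymbol\theta\in\Theta}R(\hat{\boldsymbol\theta};\boldsymbol\theta).$$
Let $\eta_p(\boldsymbol\theta)$ be the average over $i$ of $1\{\theta_i\ne0\}$ if $p=0$, of $|\theta_i|^p$ if $0<p<2$, and of $\theta_i^2\wedge1$ if $p$ is the symbol $t$. Comparing terms gives
$$\eta_t(\boldsymbol\theta)\le\eta_p(\boldsymbol\theta).\tag{1}$$
The corresponding balls and minimax risks are
$$B_n^p(\eta)=\{\boldsymbol\theta;\ \eta_p(\boldsymbol\theta)\le\eta\},\qquad r_n^p(\eta)=\inf_{\hat{\boldsymbol\theta}}R\{\hat{\boldsymbol\theta};B_n^p(\eta)\}.$$
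We write $a\sim b$ for $a/b\to1$ and $a\lesssim b$ for $\limsup a/b\le1$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.2 A Basic Result for Soft-Thresholding

Let $s_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$, and let $\hat{\boldsymbol\theta}_\lambda$ have coordinates $s_\lambda(x_i)$. For $0<\eta<1$, put $\lambda_\eta=\{2\log(\eta^{-1})\}^{1/2}$, so that $e^{-\lambda_\eta^2/2}=\eta$.

**Proposition 1.** *For all $\theta,z\in\mathbb R$ and $\lambda\ge0$,*
$$\{s_\lambda(\theta+z)-\theta\}^2\le(|z|-\lambda)_+^2+\theta^2\wedge(|z|+\lambda)^2.\tag{2}$$
*Hence, for any level $\lambda\ge0$, fixed or data-dependent, and with $L=1+(E\lambda^2)^{1/2}$,*
$$R(\hat{\boldsymbol\theta}_\lambda;\boldsymbol\theta)\le\frac1n\sum_{i=1}^nE(|z_i|-\lambda)_+^2+\frac1n\sum_{i=1}^n\theta_i^2\wedge L^2.\tag{3}$$
*For fixed $\lambda$, the first term on the right is at most $e^{-\lambda^2/2}$.*

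For fixed levels, (3) is a slightly weaker form of a classical bound (Donoho and Johnstone, 1994a; Johnstone, 2013, Chapter 8). Arguing separately for each value of the noise goes back at least to Donoho (1995). The pointwise form (2) is convenient because it avoids computing the risk function and applies unchanged to random levels.

## 3 MINIMAX RISK OVER ℓᵗ-BALLS

**Theorem 1.** *If $n\to\infty$, $\eta\to0$ and $\eta\ge n^{-1}$, then*
$$r_n^0(\eta)\sim r_n^t(\eta)\sim R\{\hat{\boldsymbol\theta}_{\lambda_\eta};B_n^t(\eta)\}\sim\frac{2\lfloor n\eta\rfloor}{n}\log(\eta^{-1}).\tag{4}$$
*These quantities are therefore asymptotic to $2\eta\log(\eta^{-1})$ if and only if $\lfloor n\eta\rfloor\sim n\eta$. In particular, this holds when $n\eta\to\infty$ or $n\eta$ is an integer.*

Dicker (2014) states the theorem under the same hypotheses, but without the integer part. The integer part is needed. If $\eta=3/(2n)$, a vector in the ball has at most one large coordinate, and (4) gives two thirds of $2\eta\log(\eta^{-1})$. Thus Theorem 1 proves the asymptotic minimaxity of soft-thresholding over the whole published range, and the published formula in every case where it is true. The same rounding effect is known for ℓᵖ-balls; see Jiang and Zhang (2013, equation (2.31)).

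The upper bound in (4) follows directly from Proposition 1. The lower bound comes from the following finite-sample inequality.

**Proposition 2.** *Let $\eta\le1/2$, and let $k$ be an integer with $1\le k\le n\eta$. Put $\lambda=\lambda_\eta$, $u=\lambda^{1/2}$ and $\tau=\lambda-u>0$. If $\Theta$ contains every vector in $\{0,\tau\}^n$ with at most $k$ nonzero entries, then every estimator satisfies*
$$R(\hat{\boldsymbol\theta};\Theta)\ge\frac kn\cdot\frac{\tau^2\,\Phi(u)}{(1+\sqrt2\,e^{-u^2/4})^2}.\tag{5}$$
*As $\eta\to0$, the right-hand side is asymptotic to $k\lambda^2/n$.*

The idea is to place $k$ spikes at random and switch one of them on and off. When it is on, it is a typical one of $k$ nonzero coordinates, so it carries at most a $1/k$ share of the risk. When it is off, it is a typical one of $n-k+1$ zero coordinates, so its share is far smaller. Below the threshold $\lambda$, the likelihood ratio between the two cases is too small to offset this imbalance.

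Earlier proofs of the sharp lower bound take one of two routes.

- *Independent coordinates* (Donoho et al., 1992; Donoho and Johnstone, 1994b). One finds the asymptotic Bayes risk of a sparse univariate prior. One then shows that the product prior concentrates on the ball and bounds the contribution of the mass outside it. This route requires $k\to\infty$. Its finite-sample versions carry a remainder term for the escaping mass (Butucea et al., 2018; Ndaoud, 2018).
- *Independent blocks* (Johnstone, 2013, Section 8.6; see also Mukherjee and Johnstone, 2015). This is the simplest earlier proof that we know, and it covers bounded $k$. One reduces to $k$ single-spike problems and computes the posterior mean in each. One then shows that the posterior weight of the true location vanishes, which requires a lower bound on a sum of $\lfloor n/k\rfloor$ likelihood ratios or on a Gaussian maximum. Butucea et al. (2021) use the latter for Hamming loss.

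The proof of Proposition 2 needs none of these steps. Every vector it uses lies in the ball, and the only likelihood ratio involves a single coordinate. No Bayes rule is identified, and bounded and unbounded $k$ are treated together.

The tools themselves are familiar. Averaging two-point comparisons over coordinates is the method of Assouad (1983). Combining a triangle inequality with a change of measure is the idea of the constrained risk inequality (Brown and Low, 1996; Duchi and Ruan, 2018). That inequality uses the second moment $e^{\tau^2}$ of the likelihood ratio, which would lose a factor of 2 here. We truncate the ratio instead, another standard device (Tsybakov, 2009, Chapter 2). Our contribution is to apply these tools to nested random supports of sizes $k-1$ and $k$. We have not seen the sharp constant obtained in this way.

## 4 ADAPTIVE THRESHOLDING

The level $\lambda_\eta$ depends on the radius of the ball. Using a functional due to Zhang (2005), Dicker (2014) replaced it with an estimate $\hat\lambda$, where
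$$\kappa_t(\boldsymbol\theta)=1-\frac1n\sum_{i=1}^ne^{-\theta_i^2/4},\qquad\hat\kappa_t=1-\frac{\sqrt2}n\sum_{i=1}^ne^{-x_i^2/2},\qquad\hat\lambda=\{-2\log(\hat\kappa_t\vee n^{-1})\}^{1/2}.$$
Let $p_*=2\log_2(3/2)\approx1.17$.

**Theorem 2.** *Fix $p\in[0,2)\cup\{t\}$, and let $n\to\infty$, $\eta\to0$ and $\eta\{n/\log n\}^{1/2}\to\infty$. If $1<p<p_*$, assume also that*
$$\eta\,n^{1/2}(\log n)^{-p/2}\to\infty.\tag{6}$$
*Then*
$$R\{\hat{\boldsymbol\theta}_{\hat\lambda};B_n^p(\eta)\}\sim r_n^p(\eta).$$
*For every $p\in(1,p_*)$, the conclusion can fail if (6) is omitted.*

The published statement omits (6). Without it, a least favorable vector may have so few spikes that $\hat\kappa_t$ is negative about half of the time. On that event, $\hat\lambda^2$ is about twice as large as it should be.

Dicker's argument compares the risk at $\hat\lambda$ with the risk at an oracle level, and then analyzes the oracle level. Jiang and Zhang (2013) handle a different random level through Gaussian isoperimetry. Here we apply Proposition 1 to $\hat\lambda$ directly. The asymptotics of $r_n^p(\eta)$ also follow from Propositions 1 and 2, so they need not be quoted.

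## 5 BAYES RISK AND LOWER BOUNDS

For a prior $\pi$ on $\mathbb R$, let $r(\pi)$ be the Bayes risk for estimating $\theta$ from $x\sim N(\theta,1)$ under squared error. Put
$$\eta_t(\pi)=\int\theta^2\wedge1\,d\pi,\qquad\eta_2(\pi)=\int\theta^2\,d\pi,\qquad\nu=\eta_t(\pi)/\eta_2(\pi).$$

**Theorem 3.** *If $\pi$ is symmetric about 0 and $0<\eta_2(\pi)<\infty$, then*
$$r(\pi)\ge\eta_2(\pi)\,\nu e^{-1/\nu}.$$

Since $\nu\ge e^{-1/\nu}$, the right-hand side is at least $\eta_2(\pi)e^{-2/\nu}$. This exceeds the published bound $2^{-1/2}\eta_2(\pi)[\{\nu/(4e^2)\}\wedge e^{-8/\nu}]$. The proof applies Jensen's inequality twice to the classical expression for the Bayes risk of a symmetric two-point prior (see, e.g., Donoho et al., 1990), which we rederive.

## 6 CONCLUSIONS

The sharp minimax theorem for truncated ℓ²-balls, including the ℓ⁰ lower bound on which it rests, reduces to the two elementary inequalities (2) and (5). The same inequalities cover ℓᵖ-balls and data-driven thresholds. Because they hold for finite $n$, they also help identify the boundary regimes in which the asymptotic statements need adjustment.

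## SUPPLEMENTARY MATERIAL

### S1 The Minimax Theorem

**Proof of Proposition 1.** The number $s_\lambda(x)$ is the median of $x-\lambda$, $0$ and $x+\lambda$. So the error $d=s_\lambda(\theta+z)-\theta$ is the median of $z-\lambda$, $-\theta$ and $z+\lambda$. It follows that $|d|\le|z|+\lambda$ and
$$(z+\lambda)\wedge(-\theta)\le d\le(z-\lambda)\vee(-\theta).\tag{7}$$
By (7), $|d|\le|\theta|\vee(|z|-\lambda)_+$. The two bounds on $|d|$ give (2). Taking expectations gives (3), because $E(|z_i|+\lambda)^2\le L^2$ by the triangle inequality. Finally, for fixed $\lambda$,
$$E(|z_i|-\lambda)_+^2=2\int_0^\infty y^2\phi(y+\lambda)\,dy\le2e^{-\lambda^2/2}\int_0^\infty y^2\phi(y)\,dy=e^{-\lambda^2/2}.\qquad\square$$

**Proof of Proposition 2.** Let $M=nR(\hat{\boldsymbol\theta};\Theta)$. Choose a $k$-element set $S\subseteq\{1,\dots,n\}$ and an index $J\in S$ uniformly at random, and put $T=S\setminus\{J\}$. Consider two laws for $(S,J,\mathbf x)$:
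$$P_1:\ \mathbf x=\tau\mathbf 1_S+\mathbf z,\qquad\qquad P_0:\ \mathbf x=\tau\mathbf 1_T+\mathbf z,$$
where $\mathbf z$ is independent of $(S,J)$. Both mean vectors lie in $\Theta$.

Under $P_1$, given $(S,\mathbf x)$, the index $J$ is uniform on the $k$ coordinates with mean $\tau$. Under $P_0$, given $(T,\mathbf x)$, it is uniform on the $n-k+1$ coordinates with mean $0$. Since $n-k+1\ge n/2\ge k/(2\eta)$, we get
$$E_1(\tau-\hat\theta_J)^2\le\frac Mk,\qquad E_0\hat\theta_J^2\le\frac M{n-k+1}\le\frac{2\eta M}k.$$

The event $A=\{x_J\le\lambda\}$ has $P_1(A)=\Phi(u)$. The likelihood ratio $dP_1/dP_0=\phi(x_J-\tau)/\phi(x_J)$ increases with $x_J$, so on $A$ it is at most $\phi(u)/\phi(\lambda)=e^{-u^2/2}/\eta$. Therefore $E_1(\hat\theta_J^21_A)\le2e^{-u^2/2}M/k$. By the triangle inequality in $L^2(P_1)$,
$$\tau\,\Phi(u)^{1/2}=\|\tau1_A\|\le\|\tau-\hat\theta_J\|+\|\hat\theta_J1_A\|\le\big(1+\sqrt2\,e^{-u^2/4}\big)(M/k)^{1/2}.$$
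This is (5). As $\eta\to0$, we have $u\to\infty$ and $\tau\sim\lambda$, which gives the last assertion. $\square$

**Proof of Theorem 1.** Let $k=\lfloor n\eta\rfloor\ge1$ and $\lambda=\lambda_\eta$. A vector in $B_n^t(\eta)$ has at most $k$ coordinates with $|\theta_i|\ge1$, and the squares of its other coordinates sum to at most $n\eta$. Proposition 2 with $\Theta=B_n^0(\eta)$, followed by (1) and Proposition 1, gives
$$\frac kn\lambda^2\lesssim r_n^0(\eta)\le r_n^t(\eta)\le R\{\hat{\boldsymbol\theta}_\lambda;B_n^t(\eta)\}\le2\eta+\frac kn(1+\lambda)^2.$$
Since $\eta<2k/n$ and $\lambda\to\infty$, the right-hand side is also asymptotic to $k\lambda^2/n$. $\square$

### S2 Proof of Theorem 2

Let $q=p$ if $p\in[0,2)$ and $q=0$ if $p=t$. Write $\lambda=\lambda_\eta$ and $\rho=\eta\lambda^{2-q}$, so that $\eta=o(\rho)$. We may assume that $\eta<1/2$ and $n\eta^2\ge\log n\ge1$. Then $1<\lambda^2\le\log n$.

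For $\boldsymbol\theta\in B_n^p(\eta)$, write $\kappa=\kappa_t(\boldsymbol\theta)$. The inequalities $(v\wedge1)/5\le1-e^{-v/4}\le v\wedge1$ for $v\ge0$, together with (1), give $\eta_t(\boldsymbol\theta)/5\le\kappa\le\eta$. Termwise comparison then shows that, for $L\ge1$,
$$\frac1n\sum_{i=1}^n\theta_i^2\wedge L^2\le(\eta L^{2-q})\wedge(5\kappa L^2).\tag{8}$$

**The minimax risk.** Proposition 1 and (8) give $r_n^p(\eta)\le\eta+\eta(1+\lambda)^{2-q}\sim\rho$. Proposition 2 with $k=\lfloor n\eta\lambda^{-q}\rfloor\to\infty$ gives the matching lower bound. Thus $r_n^p(\eta)\sim\rho$, whether or not (6) holds.

**The estimated level.** For $c>0$ we have $Ee^{-cx_i^2}=(1+2c)^{-1/2}e^{-c\theta_i^2/(1+2c)}$, so $E\hat\kappa_t=\kappa$. Also, $\hat\kappa_t$ is an average of $n$ independent variables, each confined to an interval of length $\sqrt2$. By the inequality of Hoeffding (1963), each of the events $\pm(\hat\kappa_t-\kappa)\ge s$, with $s>0$, has probability at most $e^{-ns^2}$.

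In particular, $\hat\lambda\ge\lambda_{2\eta}$ outside an event of probability at most $e^{-n\eta^2}$. Proposition 1 and Cauchy–Schwarz give
$$E(|z_i|-\hat\lambda)_+^2\le2\eta+\sqrt3\,e^{-n\eta^2/2}\le4\eta.\tag{9}$$
With $L=1+(E\hat\lambda^2)^{1/2}$, it follows from (3) and (8) that
$$R(\hat{\boldsymbol\theta}_{\hat\lambda};\boldsymbol\theta)\le4\eta+(\eta L^{2-q})\wedge(5\kappa L^2).\tag{10}$$
If $\kappa>0$, put $y=n\kappa^2$. Splitting on the event $\hat\kappa_t\ge\kappa/2$, and using $\hat\lambda^2\le2\log n$ off it, gives
$$E\hat\lambda^2\le2\log(2/\kappa)+e^{-y/4}\{4\log(1/\kappa)+2\log y\}.$$
Hence $L^2=O\{\log(1/\kappa)\}$ always, and $L^2\lesssim2\log(1/\kappa)$ if $y\to\infty$.

**The upper bound when $q\le1$ or (6) holds.** Suppose that, for some $\epsilon>0$, we have $R(\hat{\boldsymbol\theta}_{\hat\lambda};\boldsymbol\theta)\ge(1+\epsilon)\rho$ along a subsequence with $\boldsymbol\theta\in B_n^p(\eta)$. By (10), eventually $\kappa>0$ and
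$$\kappa\le\eta\le\rho=O\{\kappa\log(1/\kappa)\}.$$
Taking logarithms shows that $2\log(1/\kappa)\sim\lambda^2$. The last bound then becomes $\eta=O(\kappa\lambda^q)$.

If $y\to\infty$ along a further subsequence, then $L\lesssim\lambda$ there, and (10) contradicts our supposition. So $y$ is bounded, and
$$\eta\,n^{1/2}=O\{(\log n)^{q/2}\}.\tag{11}$$
This contradicts the hypotheses if $q\le1$ or if (6) holds.

**The upper bound when $p\ge p_*$.** We continue along the same subsequence. By (11), $\lambda^2\sim\log n$. The summands of $\hat\kappa_t$ are bounded and have variances
$$\tfrac2{\sqrt3}e^{-\theta_i^2/3}-e^{-\theta_i^2/2}=\sigma^2+O(\theta_i^2\wedge1),\qquad\sigma^2=\tfrac2{\sqrt3}-1>0.$$
So, whenever $\eta_t(\boldsymbol\theta)\to0$, Lindeberg's central limit theorem gives
$$n^{1/2}(\hat\kappa_t-\kappa)\to N(0,\sigma^2)\quad\text{in distribution.}\tag{12}$$
Since $\kappa\ge0$, the event $G=\{\hat\kappa_t\ge n^{-1/2}/\log n\}$ has probability at least $1/2-o(1)$.

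Let $\mu^2=\log n+2\log\log n\sim\lambda^2$. Set $\Lambda=\mu$ on $G$ and $\Lambda=\sqrt2\mu$ off $G$. Then $\hat\lambda\le\Lambda$, and so
$$\theta_i^2\wedge(|z_i|+\hat\lambda)^2\le(1+|z_i|/\mu)^2(\theta_i^2\wedge\Lambda^2).$$
The first factor on the right is at least 1 and has mean $1+o(1)$. The second lies between the constant $\theta_i^2\wedge\mu^2$ and twice that constant. Consequently, uniformly in $i$,
$$E\{\theta_i^2\wedge(|z_i|+\hat\lambda)^2\}\le\{1+o(1)\}\,\frac{\theta_i^2\wedge\mu^2+\theta_i^2\wedge2\mu^2}2\le\{1+o(1)\}\,|\theta_i|^p\mu^{2-p}.$$

The last step uses $(v\wedge1+v\wedge2)/2\le v^{p/2}$ for $v\ge0$. This holds at $v=0,1,2$, because $2^{p/2}\ge3/2$. It extends to $[0,2]$ by concavity of the right-hand side, and to $v>2$ by monotonicity.

Averaging over $i$ and using (2) and (9) gives $R(\hat{\boldsymbol\theta}_{\hat\lambda};\boldsymbol\theta)\lesssim\rho$, again a contradiction.

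**A counterexample when $1<p<p_*$.** Take $\eta=n^{-1/2}(\log n)^a$ with $1/2<a<p/2$. All hypotheses except (6) hold, and $\lambda^2\sim\log n$. Put $h=(2\log n)^{1/2}$, and let $\boldsymbol\theta\in B_n^p(\eta)$ have $m=\lfloor n\eta h^{-p}\rfloor$ entries equal to $h$ and the rest zero.

Then $\kappa\le m/n=o(n^{-1/2})$. By (12), each of the events $\hat\kappa_t\le0$ and $0<\hat\kappa_t\le\eta$ has probability tending to $1/2$. On the first, $\hat\lambda=h$, and on the second, $\hat\lambda\ge\lambda$. Hence $\tfrac32\lambda^2\lesssim E\hat\lambda^2$.

Since $\hat\lambda\le h$, (7) shows that the error $d_i$ at a nonzero coordinate satisfies $d_i\le|z_i|-\hat\lambda$. Thus $(Ed_i^2)^{1/2}\ge(E\hat\lambda^2)^{1/2}-1$. Summing over the $m$ nonzero coordinates gives
$$\liminf\frac{R(\hat{\boldsymbol\theta}_{\hat\lambda};\boldsymbol\theta)}{r_n^p(\eta)}\ge\lim\frac{3m\lambda^2}{2n\rho}=\frac32\,2^{-p/2}>1.\qquad\square$$

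### S3 Proof of Theorem 3

For real $a$ and $x$, minimizing a quadratic in $d$ gives
$$\tfrac12(d-a)^2\phi(x-a)+\tfrac12(d+a)^2\phi(x+a)\ge a^2e^{-a^2/2}\frac{\phi(x)}{\cosh(ax)}.$$
Take $d=\hat\theta(x)$ and integrate over $x$. Since $\int\cosh(ax)\phi(x)\,dx=e^{a^2/2}$, Jensen's inequality shows that the risks of any estimator at $a$ and $-a$ average to at least $a^2e^{-a^2}$.

Now let $d\tilde\pi=(\theta^2\wedge1)\,d\pi/\eta_t(\pi)$. This is a probability measure with $\int\theta^2\,d\tilde\pi\le1/\nu$. By the symmetry of $\pi$ and Jensen's inequality again,
$$r(\pi)\ge\int\theta^2e^{-\theta^2}d\pi\ge\eta_t(\pi)\int e^{-\theta^2}d\tilde\pi\ge\eta_t(\pi)e^{-1/\nu}=\eta_2(\pi)\,\nu e^{-1/\nu}.\qquad\square$$
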